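\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\AF}{\mathcal{A}}
\newcommand{\hilb}{d^H_\Omega}
\newcommand{\funk}{d^F_\Omega}
\newcommand{\thom}{d^T_\Omega}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\asdim}{asdim}

\title{Every $d$-Dimensional Hilbert Geometry\\ Has Nagata Dimension $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic tool for proximity problems in $\RE^d$ is a family of $d+1$ shifted grids such that every ball of a given radius fits inside a cell of one of them. We show that $d+1$ partitions with this property exist in the Hilbert geometry of every convex body in $\RE^d$, at every radius. The ratio of cell diameter to radius depends only on $d$, and not on the shape of the body or its number of facets. Hence the Nagata dimension and the asymptotic dimension of every $d$-dimensional Hilbert geometry equal $d$. It follows that the body has $d+1$ linear orders such that, for any training set and any query, an $O_d(1)$-approximate nearest neighbor is adjacent to the query in one of the orders. These are existence results, and we do not bound the time needed to locate or compare points. The proof rests on a general method for lowering a finite Nagata dimension in spaces with Lipschitz fillings. The same method shows that the mapping class group of a closed orientable surface of genus $g\ge2$ has asymptotic dimension $4g-5$ or $4g-4$.
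\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{nearest-neighbor classification} we are given two sets of training points $P^+$ and $P^-$ in a metric space, and a new point receives the label of the training point closest to it. Many methods for finding that point, or an approximation to it, begin by cutting space into small cells. Any one partition separates some nearby pairs, so several are used together. In $\RE^d$, one can shift $d+1$ grids with side length $O(dr)$ so that every ball of radius $r$ lies in a cell of one of them. This fact underlies shifted quadtrees and nearest-neighbor searching by sorting~\cite{Cha98,Cha02}.

The number of partitions that a space requires is a metric invariant. The \emph{Nagata dimension}, also called the Assouad--Nagata dimension, is the least $N$ such that $N+1$ partitions into cells of diameter $O(r)$ suffice at every radius $r$. If the cell diameter may be an arbitrary function of $r$, one obtains Gromov's \emph{asymptotic dimension}, which can only be smaller. Unlike the doubling dimension, both can be finite in spaces of exponential growth.

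We study these invariants for the Hilbert metric of a convex body $\Omega\subset\RE^d$ (defined in Section~\ref{sec:hilbert}). This metric is used in clustering~\cite{NS19}, classification~\cite{AGM26}, and convex approximation~\cite{AM26}. Its large-scale behavior varies greatly with the body. A simplex gives a normed space, a ball gives hyperbolic space, and a general body can resemble each of these in different places and at different scales. We ask whether a complicated body needs more partitions, or larger cells, than a simple one.

\subsection{Related Work}

Acharya, Gezalyan, and Mount~\cite{AGM26} developed classifiers for the Hilbert metric of a polytope with $m$ facets. Their nearest-neighbor classifier works through an isometric embedding into a normed space of dimension $m-1$, so the space being searched grows with the complexity of the body. A polytopal Hilbert geometry is also bi-Lipschitz equivalent to $\RE^d$~\cite{Ber09}, but with a constant that depends on the polytope. No other Hilbert geometry is even quasi-isometric to a normed space~\cite{CV08}. The quadtrees~\cite{KW24} and hash families~\cite{DGL26} available for the ball are specific to hyperbolic space.

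The closest earlier work is that of Mineyama and Oguni~\cite{MO18}. They proved that every $d$-dimensional Hilbert geometry has asymptotic dimension at least $d$, and that equality holds when $d=2$. J{\o}rgensen and Lang~\cite{JL22} showed that planar geodesic spaces have Nagata dimension at most two, and that three-dimensional Hadamard manifolds have Nagata dimension three. Homogeneous spaces were treated by Lang and Schlichenmaier~\cite{LS05} and by Higes and Peng~\cite{HP13}. To our knowledge, neither dimension had been determined for general convex bodies when $d\ge3$.

Our method has several antecedents. Alexandroff~\cite{Ale32} showed that a finite covering dimension is detected by integer cohomology. Dranishnikov~\cite{Dra09} proved an analogue for asymptotic dimension, using bounded cochains. Brodskiy, Dydak, Higes, and Mitra~\cite{BDHM09} showed that a finite Nagata dimension is detected by the extension of Lipschitz maps into spheres. Chambers, Dotterrer, Manin, and Weinberger~\cite{CDMW18} built controlled homotopies by integrating differential forms and rounding the resulting cochains. We combine these ideas by showing that Lipschitz fillings and a volume bound supply the bounded cochains that are needed.

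\subsection{Our Contributions}

Our main result is that the body does not matter. The Euclidean number of partitions always suffices, with a uniform bound on the size of the cells.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a constant $C_d$ with the following property. For every convex body $\Omega\subset\RE^d$ and every $r>0$, there are $d+1$ partitions of $\interior(\Omega)$ into cells of Hilbert diameter at most $C_d\,r$, such that every Hilbert ball of radius $r$ is contained in a cell of one of them. Consequently, the Nagata dimension and the asymptotic dimension of $(\interior(\Omega),\hilb)$ both equal $d$.
\end{theorem}

By the lower bound of~\cite{MO18}, there is no body for which $d+1$ can be replaced by $d$. Some finite number of partitions follows fairly quickly from John's theorem. The main work is to reduce this number to $d+1$, and we do so in a general setting. Call a metric space \emph{fillable} if simplices can be spanned on given vertices, consistently along faces, with Lipschitz constants proportional to the distances between vertices. The precise definition is in Section~\ref{sec:nagata}. We write $\HH^k$ for $k$-dimensional Hausdorff measure.

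\begin{theorem}\label{thm:general}
Let $X$ be a fillable metric space of finite Nagata dimension, and let $k\ge1$ be an integer. The Nagata dimension of $X$ is at most $k$ if either of the following holds.
\begin{enumerate}
\item[(a)] $\HH^k(X)=0$.
\item[(b)] $X$ is an open subset of $\RE^k$ with a proper geodesic metric that is locally bi-Lipschitz equivalent to the Euclidean one, and there is $\kappa>0$ such that $\HH^k(B(x,r))\ge\kappa r^k$ for all $x\in X$ and $r>0$.
\end{enumerate}
The resulting bound on cell diameters depends only on the constants in the hypotheses.
\end{theorem}

From Theorem~\ref{thm:main} we obtain $d+1$ linear orders of $\interior(\Omega)$, chosen without seeing the data, that reduce $O_d(1)$-approximate nearest-neighbor searching to predecessor searching (Section~\ref{sec:orders}). We do not estimate $C_d$, and we give no algorithm for computing the cells or the orders.

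Theorem~\ref{thm:general} also has consequences outside Hilbert geometry (Section~\ref{sec:groups}). In particular, it determines the asymptotic dimension of the mapping class group of a closed orientable surface to within one. This dimension was shown to be finite in~\cite{BBF15}, and the best earlier upper bound that we know is quadratic in the genus~\cite{BHS17}.

\section{Mathematical Preliminaries}\label{sec:prelim}

In a general metric space we write $\dist$ for the metric and $B(x,r)$ for a closed ball. The Euclidean norm is $|\cdot|$, and $S^k$ is the unit sphere in $\RE^{k+1}$. We use the area formula and Eilenberg's inequality~\cite[3.2.3, 2.10.25]{Fed69}. The latter states that an $L$-Lipschitz map $F$ from a metric space $E$ into a proper metric space satisfies
\begin{equation}\label{eq:eilenberg}
 \int^{*}\HH^{i}\big(F^{-1}(y)\big)\,d\HH^{j}(y)~\le~c_{i,j}\,L^{j}\,\HH^{i+j}(E),
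\end{equation}
where $\HH^0$ is counting measure and $c_{i,j}$ depends only on $i$ and $j$.

A simplicial complex $K$ with vertex set $V$ may be infinite. We realize its points as probability vectors in $\ell_1(V)$ and use the $\ell_1$ metric. Suppose that $t,t'\in K$ are at distance $e<2$. Their coordinatewise minimum has norm $1-e/2$. Normalizing it gives a point $t''$ that shares a simplex with $t$, shares a simplex with $t'$, and is within distance $e$ of both. All other pairs are at distance exactly $2$. This gives the following.

\begin{lemma}[Gluing]\label{lem:glue}
If a map on $K$ is $L$-Lipschitz on each simplex and its image has diameter at most $D$, then it is $\max(2L,D/2)$-Lipschitz on $K$.
\end{lemma}

\subsection{Hilbert Geometry}\label{sec:hilbert}

A \emph{convex body} $\Omega\subset\RE^d$ is a compact convex set with nonempty interior. Let $\AF$ be the set of affine functions that are positive on $\interior(\Omega)$. We use Birkhoff's form of the Funk and Hilbert distances~\cite{Bir57}, as in~\cite{AGM26}. For $p,q\in\interior(\Omega)$,
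\begin{equation}\label{eq:birkhoff}
 \funk(p,q)=\sup_{\ell\in\AF}\ln\frac{\ell(p)}{\ell(q)},
 \qquad
 \hilb(p,q)=\frac12\sup_{\ell,\ell'\in\AF}\ln\frac{\ell(p)\,\ell'(q)}{\ell(q)\,\ell'(p)}.
\end{equation}
This agrees with the usual definition by cross ratios along chords. The Hilbert metric is proper and geodesic, and it is locally bi-Lipschitz equivalent to the Euclidean metric. Its restriction to a hyperplane section is the Hilbert metric of that section~\cite{PT14}.

The Hilbert distance is the mean of two nonnegative Funk distances. Their maximum, $\thom(p,q):=\sup_{\ell\in\AF}|\ln(\ell(p)/\ell(q))|$, therefore satisfies
\begin{equation}\label{eq:thompson}
 \hilb~\le~\thom~\le~2\,\hilb .
\end{equation}
Regard each $\ell\in\AF$ as a linear function on $\RE^{d+1}$ whose value at $\hat p:=(p,1)$ is $\ell(p)$. Each $p\in\interior(\Omega)$ then defines a norm on $\RE^{d+1}$,
\[
 \norm{y}_p~:=~\sup_{\ell\in\AF}\frac{|\ell(y)|}{\ell(p)}.
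\]
The ratio of $\norm{y}_p$ to $\norm{y}_q$ lies between $e^{-\thom(p,q)}$ and $e^{\thom(p,q)}$. Moreover, $\norm{\hat p}_p=1$ and $\norm{\hat p}_q=e^{\funk(p,q)}$, and likewise with $p$ and $q$ exchanged. Hence
\begin{equation}\label{eq:norms}
 \sup_{y\ne0}\,\Big|\ln\frac{\norm{y}_p}{\norm{y}_q}\Big|~=~\thom(p,q).
\end{equation}

\subsection{Nagata Dimension and Nerves}\label{sec:nagata}

An \emph{$(N,C)$-system at scale $r$} in a metric space $X$ consists of $N+1$ partitions of $X$ into cells of diameter at most $Cr$, such that every ball of radius $r$ lies in a cell of one of them. The Nagata dimension is the least $N$ such that, for some $C$, these systems exist at all scales. The \emph{core} of a cell $U$ is $\{x: B(x,r)\subseteq U\}$. The cores cover $X$, and points in different cores of one partition are more than $r$ apart. Conversely, neighborhoods of well-separated sets can be completed to a partition by adding singletons. Thus this definition agrees with the usual one by colored covers~\cite{LS05}.

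We also need a continuous form of the definition. An \emph{$(N,C)$-map at scale $s$} is a $(C/s)$-Lipschitz map $f=(f_v)_{v\in V}:X\to\ell_1(V)$ such that each $f(x)$ is a probability vector with at most $N+1$ nonzero coordinates, and each set $\{f_v>0\}$ has diameter at most $s$. Its \emph{nerve} is the complex generated by the supports of the vectors $f(x)$. The nerve has dimension at most $N$ and contains $f(X)$.

Given an $(N,C)$-system at scale $r$, define $u_U(x)=\min\{r,\dist(x,X\setminus U)\}$ for each cell $U$ of each partition. The vector $u(x)$ has at most $N+1$ nonzero coordinates and norm at least $r$, and $u$ is $2(N+1)$-Lipschitz. So $u/\norm{u}_1$ is an $(N,4(N+1)C)$-map at scale $Cr$.

In the other direction, let $f$ be an $(N,C)$-map at scale $s$. For a set $S$ of $j$ vertices, where $1\le j\le N+1$, let $U_S$ be the set of points at which every coordinate in $S$ is positive and strictly larger than every coordinate outside $S$. For fixed $j$ these sets are disjoint and have diameter at most $s$. We complete them to a partition by singletons. At any point $x$, the largest coordinate is at least $1/(N+1)$ and the $(N+2)$-nd largest is zero. Hence, for some $j\le N+1$, the $j$-th largest exceeds the next by at least $(N+1)^{-2}$. The ball of radius $s/(2C(N+1)^2)$ about $x$ then lies in the corresponding $U_S$. In summary, we have:

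\begin{lemma}[Systems and Maps]\label{lem:equiv}
A space has $(N,C)$-systems at all scales for some $C$ if and only if it has $(N,C')$-maps at all scales for some $C'$. Each constant can be bounded in terms of $N$ and the other.
\end{lemma}

We say that $X$ is \emph{fillable} if for every $N$ there is a constant $\Lambda_N$ with the following property. Let $K$ be a complex of dimension at most $N$, and let $D>0$. Assign points $p_v\in X$ to the vertices so that adjacent vertices receive points at distance at most $D$. Then this assignment extends to a map $K\to X$ that is $\Lambda_ND$-Lipschitz on each simplex.

A space is \emph{Lipschitz connected} if, for each $j\ge0$, every $L$-Lipschitz map from $S^j$ into it extends to the unit ball with Lipschitz constant $O(L)$, where the implied constant depends only on $j$ and the space. Such a space is fillable, as one sees by extending over one skeleton at a time and applying Lemma~\ref{lem:glue} to the boundary of each simplex.

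\subsection{Hilbert Simplices and Balls}

We now verify the two geometric hypotheses of Theorem~\ref{thm:general} for the Hilbert metric. Affinely parametrized simplices do not give fillability, because their Lipschitz constants can be exponential in $D$. We correct this by using exponential weights. (Related estimates for straight geodesics appear in~\cite{NW04}.) Given $K$, $D$, and $(p_v)$ as above, set
\[
 \lambda=2(N+1)D,\qquad w(x)=e^{\lambda x}-1,\qquad
 g(t)=\frac{\sum_v w(t_v)\,p_v}{\sum_v w(t_v)}.
\]
Since $w(0)=0$, this defines a map on all of $K$ that sends $v$ to $p_v$.

Fix a simplex, a vertex $v$ of it, and a point $t$ in it. For $\ell\in\AF$, let
\[
 F_\ell(t)=\sum_u w(t_u)\,\ell(p_u),
 \qquad
 A_\ell=\frac{\partial\ln F_\ell}{\partial t_v}
       =\frac{\lambda\,(w(t_v)+1)\,\ell(p_v)}{F_\ell(t)}.
\]
Some vertex $u$ has $t_u\ge1/(N+1)$, and so $w(t_u)\ge e^{2D}-1$. By Eq.~\eqref{eq:thompson}, $\ell(p_u)\ge e^{-2D}\ell(p_v)$. Thus $F_\ell(t)\ge(1-e^{-2D})\ell(p_v)$. Since also $F_\ell(t)\ge w(t_v)\ell(p_v)$, we get $A_\ell\le2\lambda/(1-e^{-2D})$.

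For any other $\ell'\in\AF$ and any vertex $u$ of the simplex, Eq.~\eqref{eq:birkhoff} gives $\ell'(p_u)/\ell'(p_v)\le e^{2D}\ell(p_u)/\ell(p_v)$. Therefore $A_{\ell'}\ge e^{-2D}A_\ell$, and
\[
 A_\ell-A_{\ell'}~\le~(1-e^{-2D})\,A_\ell~\le~2\lambda .
\]
By symmetry, every partial derivative of $\ln(F_\ell/F_{\ell'})$ has absolute value at most $2\lambda$ on the simplex. Since $F_\ell/F_{\ell'}=\ell(g)/\ell'(g)$, integrating along a segment gives $\hilb(g(t),g(t'))\le\lambda\norm{t-t'}_1$. We have shown:

\begin{lemma}[Hilbert Simplices]\label{lem:fill}
Every Hilbert geometry is fillable, with $\Lambda_N=2(N+1)$.
\end{lemma}

The lower bound on the volume of balls is due to Vernicos~\cite{Ver13}. We include a short derivation because we need the constant to be uniform. For $d=1$ the geometry is isometric to $\RE$. For $d\ge2$, take a chord through $p$, and let $\ell,\ell'\in\AF$ vanish at its two endpoints, respectively. By Eq.~\eqref{eq:birkhoff}, the function $F=\frac12\ln(\ell/\ell')$ is $1$-Lipschitz. It maps the open chord isometrically onto $\RE$, and its level sets are hyperplane sections of $\interior(\Omega)$. If $|y-F(p)|\le r/2$, then $F^{-1}(y)\cap B(p,r)$ contains a ball of radius $r/2$ in a $(d-1)$-dimensional Hilbert geometry, centered on the chord. Induction on $d$ and Eq.~\eqref{eq:eilenberg} now give:

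\begin{lemma}[Hilbert Balls]\label{lem:volume}
There is $\kappa_d>0$ such that $\HH^d(B(p,r))\ge\kappa_d\,r^d$ for every ball in every $d$-dimensional Hilbert geometry.
\end{lemma}

\section{Hilbert Partitions}\label{sec:main}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:general}.

\subsection{Overall Construction}\label{sec:overall}

We first construct systems with too many partitions, and then remove partitions one at a time. The first step treats large and small scales separately.

For large scales we replace each norm $\norm{\cdot}_p$ by a Euclidean one. This device appears in work on spaces of norms~\cite{Hae22}, and a similar comparison is used for automorphisms of convex domains~\cite{DGK17}. By John's theorem, there is a positive definite matrix $Q_p$ such that
\[
 \norm{y}_p^2~\le~y^{\top}Q_p\,y~\le~(d+1)\norm{y}_p^2
 \qquad\text{for all }y\in\RE^{d+1}.
\]
Let $\lambda_0,\dots,\lambda_d$ be the eigenvalues of $Q_q^{-1}Q_p$. By Eq.~\eqref{eq:norms}, $\max_i|\ln\lambda_i|$ is within $\ln(d+1)$ of $2\thom(p,q)$. The invariant Riemannian distance between the two matrices is $(\sum_i\ln^2\lambda_i)^{1/2}$, so
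\[
 2\hilb(p,q)-\ln(d+1)~\le~\dist(Q_p,Q_q)~\le~\sqrt{d+1}\,\big(4\hilb(p,q)+\ln(d+1)\big).
\]
The positive definite matrices form a homogeneous Hadamard manifold, and every such manifold has finite Nagata dimension~\cite{LS05}. For $r\ge1$, take a system in this manifold at scale $\sqrt{d+1}\,(4+\ln(d+1))\,r$. Its preimage under $p\mapsto Q_p$ is a system at scale $r$ whose parameters depend only on $d$.

Now let $r\le1$. For $q\in B(p,4r)$, Eq.~\eqref{eq:thompson} places every ratio $\ell(q)/\ell(p)$ in $[e^{-8r},e^{8r}]$. Hence, for $q,q'\in B(p,4r)$,
\[
 \norm{\hat q-\hat p}_p\le e^8r
 \qquad\text{and}\qquad
 \hilb(q,q')\le e^8\norm{\hat q-\hat q'}_p .
\]
By volume comparison in a $d$-dimensional normed space, $B(p,4r)$ contains at most $M=\lceil1+2e^{16}\rceil^d$ points that are pairwise more than $r$ apart. Take a maximal subset of $\interior(\Omega)$ whose points are pairwise more than $r$ apart. Color it greedily with $M$ colors so that points within distance $4r$ get different colors. The balls of radius $2r$ about the points of one color are disjoint, and we complete them to a partition by singletons. By maximality, every ball of radius $r$ lies in one of these larger balls. Repeating partitions if necessary, we have:

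\begin{lemma}[Initial Systems]\label{lem:initial}
There are $N_0$ and $C_0$, depending only on $d$, such that every $d$-dimensional Hilbert geometry has $(N_0,C_0)$-systems at all scales.
\end{lemma}

It remains to remove one partition. By Lemma~\ref{lem:equiv}, we may start from a map into a complex of dimension $k+1$. We want to push its image from each top-dimensional simplex to the boundary of that simplex, which is a $k$-sphere. The image has measure zero in the simplex, so it can be projected away from a point that it misses. However, it may pass arbitrarily close to that point, and the projection then destroys the Lipschitz bound. We repair the projected map by transferring it to the nerve of a much finer cover and rebuilding it there, one simplex at a time. We describe the rebuilding step first.

\subsection{Rounding Cocycles}\label{sec:round}

Fix $k\ge1$, and let $\omega$ be the volume form on $S^k$, normalized to have integral $1$. We begin with two facts about a single simplex $\Delta^j$. In both, the new Lipschitz constant depends only on $k$, $L$, and $M$.
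\begin{enumerate}
\item[(E1)] Every $L$-Lipschitz map $\partial\Delta^j\to S^k$ has a Lipschitz extension to $\Delta^j$, provided that $1\le j\le k$, or that $j=k+1$ and the map has degree zero.
\item[(E2)] Given an $L$-Lipschitz map $\chi:\Delta^k\to S^k$ and an integer $b$ with $|b|\le M$, there is a Lipschitz map $\chi'$ with the same boundary values and with $\int\chi'^*\omega=\int\chi^*\omega+b$.
\end{enumerate}
The maps in (E1) are null-homotopic, by Hopf's theorem in the last case. By the Arzel\`a--Ascoli theorem, there is a finite set of them such that every other is within uniform distance $1$ of a member. Fix a Lipschitz extension of each member. To extend a given map, put the extension of a nearby member on the concentric simplex of half the size. On the remaining collar, interpolate linearly and normalize.

For (E2), precompose $\chi$ with the radial map that collapses the half-size simplex to the barycenter and stretches the collar over $\Delta^k$. This preserves the boundary values and the integral. On the half-size simplex, replace the resulting constant by a suitable rotation of a fixed Lipschitz map that has degree $b$ and is constant on the boundary.

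Now let $K$ be a complex of dimension at most $k+1$, with an orientation fixed on each simplex, and let $K_0$ be a subcomplex. A \emph{chain} is a finite integer combination of simplices. A real \emph{$k$-cochain} assigns a number to each $k$-simplex and is extended linearly to chains. If $\psi$ maps the $k$-skeleton to $S^k$ and is Lipschitz on each simplex, let $I_\psi$ be the cochain $I_\psi(\rho)=\int_\rho\psi^*\omega$.

Suppose that $\psi:K\to S^k$ is Lipschitz on each simplex, with no uniform bound, and is $1$-Lipschitz on each simplex of $K_0$. Suppose also that there is a real $k$-cochain $z$ with the following properties.
\begin{enumerate}
\item[(Z1)] $|z(\rho)|\le M$ for every $k$-simplex $\rho$.
\item[(Z2)] $z(\partial\tau)=0$ for every $(k+1)$-simplex $\tau$.
\item[(Z3)] $z(\rho)=I_\psi(\rho)$ for every $k$-simplex $\rho$ of $K_0$.
\item[(Z4)] $z(\gamma)-I_\psi(\gamma)\in\ZZ$ for every $k$-chain $\gamma$ whose boundary is supported in $K_0$.
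\end{enumerate}
We construct a map that agrees with $\psi$ on $K_0$ and has a bounded Lipschitz constant. Here ``bounded'' means bounded in terms of $k$ and $M$.

Let $\chi$ equal $\psi$ on $K_0$ and on all vertices. Using (E1) and Lemma~\ref{lem:glue}, extend $\chi$ over the remaining simplices of dimensions $1,\dots,k$, with bounded Lipschitz constants. The cochain $\beta=z-I_\chi$ is bounded by (Z1), and it vanishes on $K_0$ by (Z3). If $\partial\gamma$ is supported in $K_0$, then the images of $\gamma$ under $\psi$ and $\chi$ have the same boundary. Their difference is a cycle in $S^k$, and $I_\psi(\gamma)-I_\chi(\gamma)$ is its degree. Together with (Z4), this shows that
\begin{equation}\label{eq:integral}
 \beta(\gamma)\in\ZZ\qquad\text{whenever $\partial\gamma$ is supported in $K_0$.}
\end{equation}

Next we round $\beta$. Let $G$ be the group of $(k-1)$-chains of $K$ modulo those supported in $K_0$. By Eq.~\eqref{eq:integral}, the rule $[\partial\gamma]\mapsto\beta(\gamma)\bmod1$ is a well-defined homomorphism from a subgroup of $G$ to $\RE/\ZZ$. Since $\RE/\ZZ$ is divisible, it extends to all of $G$. Representing its value on each $(k-1)$-simplex by a number in $[0,1)$ gives a real cochain $a$ that vanishes on $K_0$. Set
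\[
 b(\rho)~=~\beta(\rho)-a(\partial\rho).
\]
Then $b$ is integer valued, vanishes on $K_0$, and satisfies $|b(\rho)|\le|\beta(\rho)|+k+1$.

Apply (E2) with the integer $b(\rho)$ on each $k$-simplex $\rho\notin K_0$. The resulting map $\chi'$ has a bounded Lipschitz constant on each $k$-simplex, and $I_{\chi'}(\rho)=z(\rho)-a(\partial\rho)$ for all $\rho$. Its degree on the boundary of a $(k+1)$-simplex $\tau$ is therefore
\[
 I_{\chi'}(\partial\tau)~=~z(\partial\tau)-a(\partial\partial\tau)~=~0,
\]
by (Z2). We extend $\chi'$ over each such $\tau\notin K_0$ by (E1), and keep $\psi$ on $K_0$. A final use of Lemma~\ref{lem:glue} gives:

\begin{lemma}[Rounding]\label{lem:round}
Let $K$ have dimension at most $k+1$. Let $\psi:K\to S^k$ be Lipschitz on each simplex and $1$-Lipschitz on each simplex of a subcomplex $K_0$. If some cochain satisfies (Z1)--(Z4), then $\psi|_{K_0}$ extends to a map $\psi':K\to S^k$ whose Lipschitz constant is bounded in terms of $k$ and $M$.
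\end{lemma}

\begin{remark}[Intuitive Description]
The cochain $z$ prescribes how much of the sphere each $k$-simplex should cover, so that the amounts cancel around every $(k+1)$-simplex. With its boundary fixed, a simplex can change its amount only by whole copies of the sphere. The cochain $a$ moves the fractional parts between neighboring simplices until only whole copies are needed. Less than one unit crosses each face, so the bound does not depend on the size of $K$ or on its vertex degrees. This matters because, in a space of exponential growth, the degrees in a nerve need not stay bounded as the scale increases.
\end{remark}

\subsection{Constructing Maps into Spheres}\label{sec:sphere}

In this subsection, $X$ is a fillable space that has $(k+1,C)$-maps at all scales and satisfies (a) or (b) of Theorem~\ref{thm:general}. Write $\Lambda=\Lambda_{k+1}$. Implied constants depend only on $k$, $C$, $\Lambda$, and, in case (b), $\kappa$. None of these changes when the metric is rescaled.

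Let $\Phi:X\to\RE^{k+1}$ be $1$-Lipschitz. Our goal is an $O(1)$-Lipschitz map $X\to S^k$ that equals $\Phi/|\Phi|$ wherever $|\Phi|\ge1$.

\paragraph{A map without a Lipschitz bound.}
In both cases $\HH^{k+1}(X)=0$, so $\Phi$ misses some point $y$ with $|y|<1/10$. Define $\pi:\RE^{k+1}\setminus\{y\}\to S^k$ as follows. A point of norm at least $1/5$ is normalized. Any other point is first pushed along the ray from $y$ to the sphere of radius $1/5$ about the origin, and then normalized. The map $\phi=\pi\circ\Phi$ is locally Lipschitz, and hence Lipschitz on compact sets.

Let $W$ be the union of the open balls of radius $1/5$ centered at the points where $|\Phi|<1/5$. On $W$ we have $|\Phi|<2/5$. On $X\setminus W$, the map $\phi$ equals $\Phi/|\Phi|$ and is $5$-Lipschitz.

\paragraph{Passing to a nerve.}
Set $\delta=1/(10+40\Lambda)$. Let $h$ be a $(k+1,C)$-map at scale $\delta$, with nerve $K$. For each vertex $v$, choose $p_v$ with $h_v(p_v)>0$. Adjacent vertices receive points at distance at most $2\delta$, so there is an extension $g:K\to X$ that is $2\Lambda\delta$-Lipschitz on each simplex. If $\tau_x$ is the smallest simplex containing $h(x)$, then
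\begin{equation}\label{eq:close}
 g(\tau_x)~\subseteq~B(x,\delta+4\Lambda\delta)~=~B(x,1/10).
\end{equation}
Let $K_0$ be the subcomplex of simplices whose images under $g$ miss $W$, and let $\psi=\phi\circ g$. The map $\psi$ is Lipschitz on each simplex, with constant at most $10\Lambda\delta\le1$ on those of $K_0$. We need a cochain satisfying (Z1)--(Z4) with $M=O(1)$.

\paragraph{The cochain in case (a).}
For each $k$-simplex $\rho$, the set $\psi(\rho)=\phi(g(\rho))$ has $\HH^k$-measure zero. By the area formula, $I_\psi=0$. We take $z=0$.

\paragraph{The cochain in case (b).}
Here $I_\psi$ may be very large on simplices whose images meet $W$. We remove an integer amount from each component of $W$ and spread the remainder evenly over that component.

The form $\phi^*\omega$ defines a signed measure $\nu$ on bounded subsets of $X\subseteq\RE^k$, with locally bounded density. The measure $\HH^k$ of the metric of $X$ is locally comparable to Lebesgue measure. For a bounded Borel set $E\subseteq X\setminus W$, the area formula and Eq.~\eqref{eq:eilenberg} give
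\[
 |\nu|(E)~=~\frac{1}{\HH^k(S^k)}\int_{S^k}\#\big(E\cap\phi^{-1}(\xi)\big)\,d\HH^k(\xi)~=~O\big(\HH^k(E)\big).
\]
Define a second measure $\nu'$ as follows. It equals $\nu$ on $X\setminus W$, and it is zero on each unbounded component of $W$. On a bounded component $U$, it is the constant multiple of $\HH^k$ whose total mass is the fractional part of $\nu(U)$. The number $\nu(U)$ is finite because $X$ is proper. Balls in a geodesic space are connected, so $U$ contains a ball of radius $1/6$, and $\HH^k(U)\ge\kappa6^{-k}$. It follows that
\begin{equation}\label{eq:density}
 |\nu'|~\le~O(1)\cdot\HH^k\qquad\text{on all of $X$.}
\end{equation}

For a $k$-simplex $\rho$ and almost every $x\in X$, let $n_\rho(x)$ be the number of preimages of $x$ under $g|_\rho$, each counted with the sign of the Jacobian. Extend this linearly to chains. The change of variables formula for Lipschitz maps gives $I_\psi(\gamma)=\int n_\gamma\,d\nu$. We define
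\[
 z(\gamma)~=~\int n_\gamma\,d\nu'.
\]
By Eqs.~\eqref{eq:density} and~\eqref{eq:eilenberg},
\[
 |z(\rho)|~\le~O(1)\int\#\big(\rho\cap g^{-1}(x)\big)\,d\HH^k(x)
 ~\le~O(1)\,(2\Lambda\delta)^k\,\HH^k(\rho)~=~O(1),
\]
which is (Z1). If $\rho\in K_0$, then $n_\rho$ vanishes on $W$, which gives (Z3).

For the other two properties, recall that $n_\gamma(x)$ is, for almost every $x$, the winding number about $x$ of the cycle $g(\partial\gamma)$ in $\RE^k$. It vanishes when $\partial\gamma=0$, which gives (Z2). Suppose that $\partial\gamma$ is supported in $K_0$. Then $g(\partial\gamma)$ misses $W$, so the winding number is a constant integer $n_U$ on each component $U$ of $W$. If $n_U\ne0$, then $U$ lies in the compact image of the support of $\gamma$. Such a component is bounded, and the lower bound on $\HH^k(U)$ shows that there are only finitely many of them. Summing over these components,
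\[
 z(\gamma)-I_\psi(\gamma)~=~\sum_U n_U\,\big(\nu'(U)-\nu(U)\big)~\in~\ZZ,
\]
which is (Z4).

\paragraph{Returning to $X$.}
In both cases, Lemma~\ref{lem:round} gives an $O(1)$-Lipschitz map $\psi':K\to S^k$ that equals $\psi$ on $K_0$. The map $u_0=\psi'\circ h$ is $O(1)$-Lipschitz on $X$. Suppose that $|\Phi(x)|\ge1/2$. Then $|\Phi|\ge2/5$ on $B(x,1/10)$, so this ball misses $W$. By Eq.~\eqref{eq:close}, $\tau_x\in K_0$, and
\[
 |u_0(x)-\phi(x)|~=~|\phi(g(h(x)))-\phi(x)|~\le~1/2 .
\]
Let $\theta=\min\{1,\max\{0,2|\Phi|-1\}\}$ and $u_1=(1-\theta)u_0+\theta\phi$. The product $\theta\phi$ is a fixed Lipschitz function of $\Phi$, so $u_1$ is $O(1)$-Lipschitz. The last display shows that $|u_1|\ge1/2$ where $\theta>0$, and elsewhere $|u_1|=1$. Thus $u=u_1/|u_1|$ is the map we wanted. Rescaling the metric, we obtain:

\begin{lemma}[Maps into Spheres]\label{lem:sphere}
Let $X$ be fillable, have $(k+1,C)$-maps at all scales, and satisfy (a) or (b). For every $L$-Lipschitz map $\Phi:X\to\RE^{k+1}$, there is an $O(L)$-Lipschitz map $u:X\to S^k$ that equals $\Phi/|\Phi|$ wherever $|\Phi|\ge1$.
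\end{lemma}

\subsection{Dimension Analysis}\label{sec:analysis}

We keep the assumptions of Section~\ref{sec:sphere}. That Lemma~\ref{lem:sphere} lowers the dimension is in essence the criterion of~\cite{BDHM09}. We give the argument in order to keep track of the constants.

Let $f$ be a $(k+1,C)$-map at scale $s$. After rescaling, we may assume that $s=1$. For each $(k+1)$-simplex $\sigma$ of its nerve, let
\[
 \mu_\sigma=\min_{v\in\sigma}f_v
 \qquad\text{and}\qquad
 X_\sigma=\{\mu_\sigma>0\}.
\]
The functions $\mu_\sigma$ are $C$-Lipschitz, the sets $X_\sigma$ are disjoint, and $f(X_\sigma)\subseteq\sigma$. Let $T$ be a bi-Lipschitz homeomorphism from $\sigma$ onto the closed unit ball of $\RE^{k+1}$, with constants depending only on $k$. Extend $2T\circ f$ from $X_\sigma$ to an $O(1)$-Lipschitz map $\Phi:X\to\RE^{k+1}$, one coordinate at a time. Let $u$ be the map given by Lemma~\ref{lem:sphere}, and define $f'=T^{-1}\circ u$ on $X_\sigma$. Outside all of the sets $X_\sigma$, let $f'=f$.

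On $X_\sigma$ the map $f'$ takes values in $\partial\sigma$. Thus $f'(x)$ always has at most $k+1$ nonzero coordinates, and $\{f'_v>0\}\subseteq\{f_v>0\}$ for all $v$. It remains to bound the Lipschitz constant. For $x\in X_\sigma$ we have
\[
 |u(x)-T(f(x))|~\le~3\big(1-|T(f(x))|\big)~=~O(\mu_\sigma(x)).
\]
Indeed, if $|T(f(x))|\ge1/2$, then $u(x)$ is the normalization of $T(f(x))$. Otherwise the left side is at most $3/2$. The final estimate holds because $f(x)$ is within $2\mu_\sigma(x)$ of $\partial\sigma$.

The difference $e=f'-f$ is therefore $O(1)$-Lipschitz on each $X_\sigma$, has norm $O(\mu_\sigma)$ there, and vanishes elsewhere. If $x\in X_\sigma$ and $x'\notin X_\sigma$, then $\mu_\sigma(x)\le C\dist(x,x')$. So whenever $x$ and $x'$ do not lie in a common $X_\sigma$, both $\norm{e(x)}_1$ and $\norm{e(x')}_1$ are $O(\dist(x,x'))$. Hence $f'$ is $O(1)$-Lipschitz, and we have:

\begin{lemma}[Removing a Partition]\label{lem:remove}
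Let $X$ be fillable, have $(k+1,C)$-maps at all scales, and satisfy (a) or (b). Then $X$ has $(k,C')$-maps at all scales, where $C'$ depends only on $k$, $C$, $\Lambda_{k+1}$, and, in case (b), $\kappa$.
\end{lemma}

Now let $X$ and $k$ be as in Theorem~\ref{thm:general}. By Lemma~\ref{lem:equiv}, $X$ has $(N,C)$-maps at all scales, for some $N$ and $C$. We may assume that $N>k$. In both cases $\HH^j(X)=0$ for every integer $j>k$. We can therefore apply case (a) of Lemma~\ref{lem:remove} with $j=N-1,\dots,k+1$ in place of $k$, and then apply the lemma once more with $k$ itself. Lemma~\ref{lem:equiv} converts the resulting maps back into systems. This proves Theorem~\ref{thm:general}.

By Lemmas~\ref{lem:fill}, \ref{lem:volume}, and~\ref{lem:initial}, a $d$-dimensional Hilbert geometry satisfies the hypotheses of case (b) with $k=d$, and all of the constants depend only on $d$. It therefore has $(d,C_d)$-systems at all scales. Its asymptotic dimension is at most its Nagata dimension, and is at least $d$ by~\cite[Proposition~6.3]{MO18}. This proves Theorem~\ref{thm:main}.

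\section{Extensions}\label{sec:extensions}

We give two applications. The first returns to nearest-neighbor classification. The second applies our theorems to manifolds and groups.

\subsection{Nearest-Neighbor Classification by Sorting}\label{sec:orders}

To handle all radii at once, we make the partitions nested by a standard merging argument (compare~\cite[Section~4]{LS05}). Let $C=C_d$, $R=8(C+1)$, and $r_j=R^j$ for $j\in\ZZ$. At each scale $r_j$, take the partitions of Theorem~\ref{thm:main} and number them $0,\dots,d$.

Fix one of these numbers $i$. For each cell of the $i$-th partition at scale $r_j$, call the union of the balls of radius $r_j/4$ centered in its core a \emph{block of level $j$}. Such a block has diameter at most $Cr_j$, and points in distinct blocks of level $j$ are more than $r_j/2$ apart.

Consider a finite sequence of blocks of levels at most $j$, each meeting the next. We claim that its union has diameter at most $(C+1)r_j$, and we argue by induction on the difference between $j$ and the lowest level present. Each run of blocks of levels below $j$ has diameter at most $(C+1)r_{j-1}=r_j/8$, so it cannot join two distinct blocks of level $j$. Hence the sequence is a single such run, or it lies within $r_j/8$ of one block of level $j$. The claim follows.

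Write $p\sim_jq$ if $p=q$ or if $p$ and $q$ lie in the union of such a sequence. These equivalence relations become coarser as $j$ grows, so any two of their classes are nested or disjoint. Every finite subset of $\interior(\Omega)$ thus has a linear order in which all classes are intervals. By the compactness theorem, so does $\interior(\Omega)$ itself. Call this order $\prec_i$.

Given $p\ne q$, let $j$ be the least integer with $\hilb(p,q)\le r_j/4$. For some $i$, the point $q$ lies in a core of the $i$-th partition at scale $r_j$, so $p$ and $q$ share a block. Every point between them in $\prec_i$ belongs to their class, whose diameter is at most $(C+1)r_j\le32(C+1)^2\,\hilb(p,q)$. Taking $p$ to be a nearest neighbor of $q$ gives a Hilbert analogue of the Euclidean method in~\cite{Cha02}.

\begin{corollary}[Orders]\label{cor:orders}
Let $\beta_d=32(C_d+1)^2$. For every convex body $\Omega\subset\RE^d$ there are $d+1$ linear orders of $\interior(\Omega)$ with the following property. For every nonempty finite set $P\subset\interior(\Omega)$ and every $q\in\interior(\Omega)\setminus P$, the predecessor or the successor of $q$ in $P$, in one of the orders, is a $\beta_d$-approximate Hilbert nearest neighbor of $q$.
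\end{corollary}

To classify, keep the $n$ training points in $d+1$ sorted lists, and give a query the label of the closest of its at most $2d+2$ neighbors in these lists. This agrees with the exact nearest-neighbor rule whenever one class is more than $\beta_d$ times as far from the query as the other. A query uses $O(d\log n)$ order comparisons and $O(d)$ distance evaluations. These counts do not depend on the body or on the spread of the data. We make no claim about the cost of a single comparison.

\subsection{Manifolds and Groups}\label{sec:groups}

Yu~\cite{Yu98} proved the coarse Baum--Connes conjecture for proper metric spaces of finite asymptotic dimension. It therefore holds for every Hilbert geometry, which extends the planar case in~\cite{MO18}. This needs only Lemma~\ref{lem:initial}. The consequences below use the reduction of dimension.

The fundamental group of a closed properly convex projective $d$-manifold acts properly and cocompactly by isometries on a $d$-dimensional Hilbert geometry, and so is quasi-isometric to it. A $d$-dimensional Hadamard manifold is Lipschitz connected, by coning along geodesics. It satisfies (b) in exponential coordinates, since its balls have at least the Euclidean volume. Its Nagata dimension is at least its topological dimension~\cite{LS05}. Thus we have:

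\begin{corollary}[Manifolds]
The fundamental group of a closed properly convex projective $d$-manifold has asymptotic dimension $d$. The Nagata dimension of a $d$-dimensional Hadamard manifold is either $d$ or infinite.
\end{corollary}

Finally, let $\mathrm{Mod}_g$ be the mapping class group of a closed orientable surface of genus $g\ge2$, and let $\Gamma$ be a torsion-free subgroup of finite index. We use the following published facts.
\begin{enumerate}
\item[(M1)] $\Gamma$ has a finite classifying space and cohomological dimension $4g-5$~\cite{Har86,Iva02}. Since $4g-5\ge3$, the classifying space can be taken to be a finite simplicial complex $Y$ of dimension $4g-5$~\cite[VIII.7.1]{Bro82}.
\item[(M2)] The asymptotic dimension of a group with a finite classifying space is at least its cohomological dimension~\cite{Dra09}.
\item[(M3)] $\Gamma$ embeds quasi-isometrically in a finite product of trees~\cite{Hum17}. Such a product has finite Nagata dimension~\cite{LS05}.
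\item[(M4)] $\Gamma$ is automatic~\cite{Mos95,ECH92}. Hence, for each $\gamma\in\Gamma$, there is a path $c_\gamma$ in the Cayley graph that starts at the identity, has speed at most one, and rests at $\gamma$ after time $O(|\gamma|+1)$, where $|\gamma|$ is the word length. Moreover, $\dist(c_\gamma(t),c_{\gamma'}(t))=O(\dist(\gamma,\gamma'))$ for all $t$~\cite{ECH92}.
\end{enumerate}
Let $X$ be the universal cover of $Y$, with its piecewise Euclidean path metric, and identify $\Gamma$ with an orbit in $X$. Then $X$ is quasi-isometric to $\mathrm{Mod}_g$, and $\HH^{4g-4}(X)=0$. It has finite Nagata dimension by the two arguments of Section~\ref{sec:overall}. For $r\ge1$ we pull back systems using (M3). For $r\le1$ we color a net, which is possible because a ball of radius $4$ meets a bounded number of simplices.

We check that $X$ is Lipschitz connected, and hence fillable. The case of $S^0$ is handled by geodesics. Consider an $L$-Lipschitz map $u:S^j\to X$ with $j\ge1$. Implied constants may depend on $j$ and $X$.

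If $L$ is small enough, embed $Y$ linearly in a Euclidean space, where it is a Lipschitz retract of a neighborhood. Project $u$ to $Y$, cone it off in the Euclidean space, retract, and lift. This gives an $O(L)$-Lipschitz extension. If $L$ lies between this threshold and any fixed bound, then a translate of the image of $u$ lies in a fixed finite subcomplex. This subcomplex has a piecewise linear contraction in $X$, so $u$ has an extension with a bounded Lipschitz constant.

Now let $L\ge1$. Identify $S^j$ with the boundary of a unit cube, and divide $S^j\times[0,1]$ into cubical cells of side $1/\lceil L\rceil$. For each grid vertex $x\in S^j$, let $\gamma_x$ be an orbit point nearest to $u(x)$. After a translation, all of the $\gamma_x$ have length $O(L)$. Choose a constant $A$ such that all of the paths $c_{\gamma_x}$ have ended by time $AL$. Use $u$ on $S^j\times\{1\}$, and send $S^j\times\{0\}$ to the identity. Send every other grid vertex $(x,t)$ to $c_{\gamma_x}(\lfloor ALt\rfloor)$. By (M4), adjacent vertices have images at bounded distance. We fill in the remaining cells in order of dimension, rescaling each to unit size and applying the bounded case. The result is an $O(L)$-Lipschitz null-homotopy of $u$, which gives the required extension.

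Case (a) of Theorem~\ref{thm:general} now shows that $X$ has Nagata dimension at most $4g-4$. Combining this with (M1) and (M2), we have:

\begin{corollary}[Mapping Class Groups]
For every $g\ge2$, $\;4g-5\le\asdim(\mathrm{Mod}_g)\le4g-4$.
\end{corollary}

\end{document}
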